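\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Hb}{\mathbf{H}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Phib}{\boldsymbol{\Phi}}
\newcommand{\omegab}{\boldsymbol{\omega}}
\newcommand{\thetab}{\boldsymbol{\theta}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\diag}{\operatorname{diag}}

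\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf A Short Proof of the Error Bound for Distributed Estimation\\
in Randomized One-hidden-layer Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of a theorem of Wang and Shahrampour, which bounds the limiting mean-square error of a network of agents fitting a random-feature model. The proof uses one telescoping sum, which says that the noise-free update cannot dissipate more energy than it starts with. Applied to the initial error, this shows that the initialization is forgotten. Applied to a single noise input, it gives the bound. The argument also establishes that the limit exists, whereas the original proof controls only the upper limit, and it yields a smaller bound over a wider range of step sizes. When the agents' noises are uncorrelated, the same sum removes the smallest eigenvalue of the system from the bound.
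\end{abstract}

\section{Introduction}
When the hidden weights of a one-hidden-layer neural network are drawn at random and frozen, learning the output weights is a linear regression problem \cite{rahimi}. If the data are spread over a network, the agents can solve it with a {\it consensus+innovation} scheme \cite{kar,srj}, which combines averaging among neighbors with a local gradient step. Wang and Shahrampour \cite{ws} studied this scheme with a constant step size. Their main result \cite[Theorem 2]{ws} is an explicit bound on the limit of the mean-square error.

Their proof derives a scalar recursive inequality for the second moment of the noisy process, estimates its two coefficients, determines when it is stable, and solves it. Needell, Srebro and Ward \cite[Theorem 2.1]{nsw} follow the same route for stochastic gradient descent and widen the step-size range by co-coercivity. For small steps, however, their general bound is about twice the one required here. Such recursions control only the upper limit. The shortest route we know to the limit itself is that of Jain et al.\ \cite[Lemmas 2 and 3]{jain} for centralized least squares. They prove that the initial error decays, expand the noise contribution as a monotone series, and then bound this series by a scalar recursion for the noisy process.

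Our contribution is to drop that recursion. After the error is expanded, every term is a trajectory of the {\it noise-free} update, and one telescoping inequality handles all of them. It gives at once the decay of the initial error, the existence of the limit, and the bound. There is no stability condition to work out and no geometric series to sum. The original argument is already elementary, so the saving is a matter of a few steps. It is clearest for the theorem as stated, with a limit.

The individual tools are known. The identity between steady-state variance and impulse-response energy, and its combination with a Lyapunov inequality, are classical in $H_2$ analysis; see \cite{hosoe} for systems with i.i.d.\ coefficients. Energy relations and series formulas are also standard for adaptive networks \cite{lopes,tu}. Our one-step inequality is the quadratic case of the co-coercivity used in \cite{nsw}. Telescoping is used in \cite{srj} to bound a time-averaged error, and by Li and Wu \cite{liwu} to compute the conditional covariance of centralized least-squares iterates. Our supplementary Proposition \ref{P3} is a network counterpart of the latter computation and of \cite[Lemma 5]{jain}. None of these results is invoked in our proofs.

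\section{Problem Statement}
\noindent
{\bf Notation:} The symbols below are used throughout.
\begin{center}
\begin{tabular}{|c||c|}
\hline
$[n]$ & the set $\{1,\ldots,n\}$\\ \hline
$\Ib$, $\one_n$ & identity matrix, all-ones vector in $\R^n$\\ \hline
$\norm{\cdot}$, $\norm{\cdot}_F$ & Euclidean norm, Frobenius norm\\ \hline
$\lambda_i(\Ab)$ & eigenvalues of $\Ab$ in decreasing order\\ \hline
$\otimes$ & Kronecker product\\ \hline
$\preceq$ & positive semi-definite order\\ \hline
\end{tabular}
\end{center}
The model and the four numbered assumptions are those of \cite{ws}.

\subsection{Randomized One-Hidden-Layer Neural Networks}
The regression function is
\begin{equation*}
f(\xb)=\sum_{l=1}^M\theta_l\,\phi(\xb,\omegab_l),
\end{equation*}
where $\phi$ is a known feature map. The features $\omegab_1,\ldots,\omegab_M$ are sampled once and then held fixed. The goal is to estimate $\thetab=[\theta_1,\ldots,\theta_M]^\top$.

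\subsection{Local Measurements}
There are $n$ agents, which collect data in rounds $t=0,1,\ldots$

\begin{assumption}\label{A1}
In round $t$, agent $i\in[n]$ receives $c$ inputs $\xb_{1,i,t},\ldots,\xb_{c,i,t}$.
\end{assumption}

Let $\Hb_{i,t}\in\R^{c\times M}$ have entries $[\Hb_{i,t}]_{jl}=\phi(\xb_{j,i,t},\omegab_l)$. Agent $i$ observes
\begin{equation*}
\yb_{i,t}=\Hb_{i,t}\thetab+\vb_{i,t}.
\end{equation*}
Write $\Hb_t\triangleq\diag[\Hb_{1,t},\ldots,\Hb_{n,t}]$, and let $\vb_t$ stack the noise vectors $\vb_{i,t}$. We spell out the sampling model, whose independence conditions are implicit in \cite{ws}. The pairs $(\Hb_t,\vb_t)$ are i.i.d.\ over $t$, with
\begin{equation*}
\E[\vb_t\mid\Hb_t]=\zero,\qquad
\E[\vb_{i,t}\vb_{i,t}^\top\mid\Hb_t]=\sigma_v^2\Ib_c.
\end{equation*}
Within a round, both the data and the noises of different agents may be correlated. Rounds that are not identically distributed are treated in a remark in the Appendix.

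\begin{assumption}\label{A2}
Each matrix $\Gb_i\triangleq c^{-1}\E[\Hb_{i,t}^\top\Hb_{i,t}]$ is singular, but $\sum_{i=1}^n\Gb_i$ is nonsingular.
\end{assumption}

\begin{assumption}\label{A3}
For all $\xb$ and $\omegab$, $|\phi(\xb,\omegab)|\leq\sqrt2$.
\end{assumption}

\subsection{Network Model}
\begin{assumption}\label{A4}
The agents form a connected undirected graph with Laplacian $\Lb$ and maximum degree $\deg$. The mixing matrix is $\Pb=\Ib_n-\alpha\Lb$, where $0<\alpha<1/\deg$.
\end{assumption}

Thus $\Lb\succeq0$, and its kernel is spanned by $\one_n$. Our proofs use neither the singularity of $\Gb_i$ nor the restriction $\alpha<1/\deg$.

\subsection{Distributed Estimation Update}
Agent $i$ revises its estimate by the rule
\begin{equation}\label{update}
\hat{\thetab}_{i,t+1}=\sum_{j=1}^n\Pb_{ij}\hat{\thetab}_{j,t}
+\alpha\Hb_{i,t}^\top(\yb_{i,t}-\Hb_{i,t}\hat{\thetab}_{i,t}).
\end{equation}
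The initial estimates are deterministic or, more generally, square-integrable and independent of all rounds.

\section{Main Theoretical Results}
We first describe the error process, then compare step-size conditions, and finally state the second-moment bound. With $\Gb\triangleq\diag[\Gb_1,\ldots,\Gb_n]$, set
\begin{gather*}
\Bb\triangleq\Lb\otimes\Ib_M+c\Gb,\\
\mu\triangleq\lambda_{Mn}(\Bb),\qquad
\kappa\triangleq\lambda_1(\Lb)+2Mc.
\end{gather*}

\subsection{Error Process and First Moment}
Let the global error $\eb_t\in\R^{Mn}$ stack the local errors $\eb_{i,t}\triangleq\hat{\thetab}_{i,t}-\thetab$, and define
\begin{gather*}
\Bb_t\triangleq\Lb\otimes\Ib_M+\Hb_t^\top\Hb_t,\\
\Qb_t\triangleq\Ib-\alpha\Bb_t,\qquad
\wb_t\triangleq\alpha\Hb_t^\top\vb_t.
\end{gather*}
By definition, $\E[\Bb_t]=\Bb$.

\begin{proposition}\label{P1}
Under Assumptions \ref{A1}--\ref{A4},
\begin{equation}\label{error}
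\eb_{t+1}=\Qb_t\eb_t+\wb_t.
\end{equation}
Moreover, $\mu>0$ and
\begin{equation}\label{sizes}
0\preceq\Bb_t\preceq\kappa\Ib,\qquad
\E\norm{\wb_t}^2\leq2\alpha^2cMn\sigma_v^2.
\end{equation}
\hfill$\Box$
\end{proposition}

The verification is in the Appendix. Taking means in \eqref{error} gives $\E[\eb_{t+1}]=(\Ib-\alpha\Bb)\E[\eb_t]$, which is the first-moment result of \cite{ws}.

\subsection{Step Size Range}\label{steps}
We work with $\alpha<2/\kappa$, while \cite{ws} requires $\alpha<2\mu/\kappa^2$. Since $\mu\leq\kappa$ by \eqref{sizes},
\begin{equation}\label{compare}
2\mu-\alpha\kappa^2\leq\mu(2-\alpha\kappa),
\end{equation}
so their condition implies ours.

To gauge the difference, note that the Rayleigh quotient of $\Bb$ at $\one_n\otimes[1,0,\ldots,0]^\top$ is $\frac cn\sum_i[\Gb_i]_{11}\leq2c$. Hence $\mu\leq2c$, and the two thresholds differ by the factor $\kappa/\mu\geq M$.

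\subsection{Asymptotic Second Moment}
The last assertion of the following theorem is \cite[Theorem 2]{ws}.

\begin{theorem}\label{T2}
Under Assumptions \ref{A1}--\ref{A4}, if $\alpha<2/\kappa$, then $\E[\eb_t^\top\eb_t]$ converges and
\begin{equation}\label{main}
\lim_{t\to\infty}\E[\eb_t^\top\eb_t]
\leq\frac{2\alpha cMn\sigma_v^2}{\mu(2-\alpha\kappa)}.
\end{equation}
In particular, if $\alpha<\frac{2\lambda_{Mn}(\Bb)}{(\lambda_1(\Lb)+2Mc)^2}$, the limit is at most
\begin{equation}\label{original}
\frac{2\alpha cMn\sigma_v^2}{2\lambda_{Mn}(\Bb)-\alpha(\lambda_1(\Lb)+2Mc)^2}.
\end{equation}
\hfill$\Box$
\end{theorem}

The proof, given in the Appendix, applies one inequality to two vectors: the initial error and a noise input. Applying it to a fixed unit vector gives a refinement, which is not needed for Theorem \ref{T2}.

\begin{proposition}\label{P3}
Under Assumptions \ref{A1}--\ref{A4}, let $\alpha<2/\kappa$ and suppose also that $\E[\vb_t\vb_t^\top\mid\Hb_t]=\sigma_v^2\Ib_{cn}$. Then every unit vector $\ub\in\R^{Mn}$ satisfies
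\begin{equation*}
\lim_{t\to\infty}\E[(\ub^\top\eb_t)^2]\leq\frac{\alpha\sigma_v^2}{2-\alpha\kappa}.
\end{equation*}
\hfill$\Box$
\end{proposition}

Summing over an orthonormal basis gives \eqref{main} with the factor $2c/\mu\geq1$ deleted. With uncorrelated noises, the steady-state bound therefore does not deteriorate as $\mu\to0$.

\section{Numerical Illustration}
We run no new simulations, and only evaluate the step-size conditions for the experiment in \cite{ws}. There $M=5$, $c=40$, and every agent has four neighbors. Thus $\lambda_1(\Lb)\leq8$, $400\leq\kappa\leq408$, and $\mu\leq80$. Whatever the data distribution, the threshold $2\mu/\kappa^2$ is at most $0.001$, and the value reported in \cite{ws} is $0.0005$. The condition $\alpha<2/\kappa$ holds for every $\alpha\leq0.0049$. The step size $0.04$ used in that experiment lies outside both ranges.

\section{Conclusion}
We derived the second-moment theorem of Wang and Shahrampour from a telescoping energy inequality for the noise-free update. The same inequality gives the existence of the limit and a wider step-size range, as well as a bound free of $\lambda_{Mn}(\Bb)$ for uncorrelated noises. The argument relies on independence between rounds. Temporally dependent data call for other tools, such as those of \cite{chen,liwu}.

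\section*{Appendix}
The proofs use the abbreviations
\begin{equation*}
\gamma\triangleq\alpha(2-\alpha\kappa),\qquad
\Phib_k\triangleq\Qb_{k-1}\cdots\Qb_0,
\end{equation*}
where an empty product equals $\Ib$. We denote by $\wb$ a copy of $\wb_0$ that is independent of all rounds.

\subsection{Proof of Proposition \ref{P1}}
The rows of $\Pb=\Ib_n-\alpha\Lb$ sum to one, so \eqref{update} reads
\begin{equation*}
\eb_{i,t+1}=\sum_{j}\Pb_{ij}\eb_{j,t}
-\alpha\Hb_{i,t}^\top(\Hb_{i,t}\eb_{i,t}-\vb_{i,t}).
\end{equation*}
This is block $i$ of \eqref{error}. Assumption \ref{A3} gives $\norm{\Hb_{i,t}}_F^2\leq2Mc$. Both parts of \eqref{sizes} follow, because $0\preceq\Hb_{i,t}^\top\Hb_{i,t}\preceq\norm{\Hb_{i,t}}_F^2\Ib$ and $\E\norm{\Hb_{i,t}^\top\vb_{i,t}}^2=\sigma_v^2\E\norm{\Hb_{i,t}}_F^2$.

Finally, both summands of $\Bb$ are positive semi-definite. If $\ub^\top\Bb\ub=0$, connectivity forces $\ub=\one_n\otimes\ab$, and then $\ab^\top(\sum_i\Gb_i)\ab=0$ forces $\ab=\zero$. Hence $\mu>0$. \hfill$\blacksquare$

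\subsection{Proof of Theorem \ref{T2}}
Let $\zb$ be square-integrable and independent of all rounds, and let $\zb_k\triangleq\Phib_k\zb$ be its noise-free trajectory. By \eqref{sizes}, $\Bb_k^2\preceq\kappa\Bb_k$, so
\begin{equation}\label{step}
\begin{aligned}
\norm{\zb_k}^2-\norm{\zb_{k+1}}^2
&=\zb_k^\top(2\alpha\Bb_k-\alpha^2\Bb_k^2)\zb_k\\
&\geq\gamma\,\zb_k^\top\Bb_k\zb_k.
\end{aligned}
\end{equation}
Here $\gamma>0$, and $\Bb_k$ is independent of $\zb_k$. Taking expectations and summing over $k$ gives
\begin{equation}\label{energy}
\mu\sum_{k\geq0}\E\norm{\zb_k}^2
\leq\sum_{k\geq0}\E[\zb_k^\top\Bb\zb_k]
\leq\frac{\E\norm{\zb}^2}{\gamma}.
\end{equation}

By \eqref{error}, the error is a sum of noise-free trajectories:
\begin{equation}\label{expand}
\eb_t=\Phib_t\eb_0+\sum_{s=0}^{t-1}\Qb_{t-1}\cdots\Qb_{s+1}\wb_s.
\end{equation}
Given $\eb_0$ and all the matrices $\Hb_s$, the first term is constant and the others are independent with mean zero. All cross terms therefore have zero expectation. Since the term indexed by $s$ has the same law as $\Phib_{t-1-s}\wb$,
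\begin{equation}\label{pythagoras}
\E\norm{\eb_t}^2=\E\norm{\Phib_t\eb_0}^2+\sum_{k=0}^{t-1}\E\norm{\Phib_k\wb}^2.
\end{equation}
By \eqref{energy} with $\zb=\eb_0$, the first term is summable in $t$, so it tends to zero. By \eqref{energy} with $\zb=\wb$, the sum converges to a value at most $\E\norm{\wb}^2/(\gamma\mu)$. With \eqref{sizes} this is \eqref{main}, and \eqref{compare} gives \eqref{original}. \hfill$\blacksquare$

\smallskip
\noindent{\bf Remark:} Identical distribution is needed only for the existence of the limit. Suppose the rounds are merely independent, with the same $\Gb_i$ and $\sigma_v^2$. The terms of \eqref{expand} are still orthogonal. By \eqref{step}, each round multiplies the mean square of each term by at most $1-\gamma\mu$, and $0<\gamma\mu\leq\gamma\kappa\leq1$. Hence, for every $t$,
\begin{equation*}
\E\norm{\eb_t}^2\leq(1-\gamma\mu)^t\,\E\norm{\eb_0}^2
+\frac{2\alpha cMn\sigma_v^2}{\mu(2-\alpha\kappa)},
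\end{equation*}
and both bounds of Theorem \ref{T2} hold for the upper limit.

\subsection{Proof of Proposition \ref{P3}}
The extra hypothesis gives $\E[\wb\wb^\top]=\alpha^2\sigma_v^2c\Gb\preceq\alpha^2\sigma_v^2\Bb$. The matrices $\Qb_t$ are symmetric and i.i.d., so $\Phib_k^\top\ub$ has the same law as $\ub_k\triangleq\Phib_k\ub$. Multiply \eqref{expand} by $\ub^\top$ and argue as for \eqref{pythagoras}. The initial term again vanishes in the limit, leaving
\begin{align*}
\lim_{t\to\infty}\E[(\ub^\top\eb_t)^2]
&=\sum_{k\geq0}\E[(\wb^\top\Phib_k^\top\ub)^2]\\
&\leq\alpha^2\sigma_v^2\sum_{k\geq0}\E[\ub_k^\top\Bb\ub_k]
\leq\frac{\alpha^2\sigma_v^2}{\gamma}.
\end{align*}
The last step is \eqref{energy} with $\zb=\ub$. \hfill$\blacksquare$

\end{document}
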